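\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}}

\title{Perfect Incentive Alignment in Online Experimentation\\ at No Traffic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online platforms let experimenters decide how testing traffic is spent, and reward them for measured gains that the winner's curse inflates. Soumalias, Mudd and Zaidi (2026) proposed two remedies. Sample splitting withholds a fraction $\gamma$ of the data and guarantees $1-\gamma$ of the optimal platform value. Shrinkage withholds nothing and guarantees about $0.1772$ at the $5\%$ level. We raise the guarantee to exactly $1$, at every significance level, with no holdout and the same launch rule. The experimenter only has to file one forecast per test. We also drop the assumption that the experimenter knows the true effects. For private Gaussian beliefs we implement the centralized first best exactly, and for arbitrary beliefs we guarantee $1-\varepsilon$, where neither earlier mechanism has any positive guarantee. These factors are best possible: no mechanism guarantees $1$ for arbitrary beliefs.
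\end{abstract}

\section{Introduction}
Platforms decide what to launch by running A/B tests, and the teams that build features usually decide how to divide the traffic among those tests. A team credited with the measured effects of its significant results is paid partly for luck. It may then prefer many noisy tests of worthless ideas to one precise test of a good idea.

Soumalias, Mudd and Zaidi \cite{smz} model this conflict as a budget allocation game in which the experimenter knows the true effects. They show that it can destroy all platform value, and they analyze two repairs. Sample splitting aligns incentives exactly and, for critical values up to $2$, retains a fraction $1-\gamma$ of the optimum when a fraction $\gamma$ of the data is held out (their Theorems 2 and 3). A small holdout is costly in another way, since the payment for a launch has variance proportional to $1/\gamma$. Shrinkage needs no holdout, but its guarantee is about $0.1772$ at $\alpha=0.05$ (their Theorem 5). They conclude that platforms face a tradeoff between traffic and alignment.

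We show that this tradeoff can be removed. The obstacle is that the winner's curse has no unbiased estimator. However, it has a family of estimators that never understate it on average, each of which is exact at one effect size. If the experimenter chooses which of them is deducted from the reward, self-interest selects the exact one. We develop three mechanisms:

\begin{itemize}
\item \textbf{Forecasts.} Our main result is a closed-form charge that gives perfect alignment and the full optimal value (Theorem~\ref{thm:main}). An enlarged menu keeps this value and also guarantees $1-\varepsilon$ for arbitrary beliefs (Theorem~\ref{thm:hedge}). We determine exactly how much liability exact payments require. At $\alpha=0.05$, the charge that shrinkage already imposes is enough (Theorem~\ref{thm:liability}).
\item \textbf{Bayesian Forecasts.} When beliefs are Gaussian with private means and variances, the platform can obtain both the allocation and the launch decisions that it would choose if it knew those beliefs (Theorem~\ref{thm:gauss}).
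\item \textbf{Borderline Fines.} Without any report, a fine on barely significant results gives a guarantee arbitrarily close to $1$. For a given liability, it is optimal among perfectly aligned rules that depend only on the test statistic (Theorem~\ref{thm:fine}).
\end{itemize}

Theorem~\ref{thm:limits} supplies the matching impossibility results. Under the usual launch rule, no finite or countable menu of contracts attains the factor $1$, even with known effects. For arbitrary beliefs, no mechanism attains it.

\section{Related Work}
The portfolio view of experimentation \cite{azevedo} has a single planner allocate traffic. We take the decentralized game and its benchmark from \cite{smz}, the work closest to ours. Kessler \cite{kessler} shows that posterior-mean scoring aligns incentives when the platform knows the Gaussian prior and launches carry no extra cost. In Theorem~\ref{thm:gauss} the prior is private. Liu et al.\ \cite{liu} prove profit guarantees for a single test under limited liability, using contracts that may depend on the true value of a launched feature. Our payments see only the test results. Their observation that a positive guarantee forces efficient testing decisions also underlies Theorem~\ref{thm:limits}(b).

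Our menus use the supporting-tangent idea behind proper scoring rules \cite{savage}, which has been applied to delegated decisions \cite{oesterheld} and to contracts \cite{papireddygari}. An entry fee followed by a self-selected nonnegative payout appears in principal-agent hypothesis testing \cite{bates}, where it deters null agents. We need the best attainable payment to equal the platform's value at every positive effect. Our basic charge is the exponential from the Chernoff bound, with the exponent chosen by the experimenter.

Finally, Chen et al.\ \cite{chen} estimate the value of a threshold rule by applying Stein's identity to a smoothed indicator. They obtain very small additive bias and, following Stefanski \cite{stefanski}, show that zero bias is impossible. Lemma~\ref{lem:attain} is a version of that fact, and our borderline fine uses the same identity. The charge in Section~\ref{sec:gauss} is a density estimator with a parametric start, due to Hjort and Glad \cite{hjort}, with a kernel chosen here for its incentive properties. Randomizing near a cutoff is familiar from selective inference \cite{tian} and publication design \cite{jagadeesan}.

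\section{Formal Model}
A risk-neutral experimenter divides at most $B$ units among $N$ interventions, giving an integer $b_i\ge0$ to intervention $i$. The unit variances $\sigma_i^2>0$ are public. The effects $\mu_i$ are drawn independently from distributions with finite means. We call these distributions \emph{beliefs}, and only the experimenter knows them. The model of \cite{smz} is the case of \emph{known effects}, in which every belief is a point mass. We count point masses among the Gaussian beliefs and among the two-point beliefs.

A test with $b_i>0$ has standard error $s_i=\sigma_i/\sqrt{b_i}$. It produces the statistic $Z_i=\hat\mu_i/s_i\sim\mathcal N(\lambda_i,1)$, where $\lambda_i=\mu_i/s_i$, with independent noise across tests. We write $\E_\lambda$ for expectation over $Z\sim\mathcal N(\lambda,1)$, and $\phi,\Phi,\overline\Phi$ for the standard normal density, distribution function and tail. Only tested interventions can be launched. As in \cite{smz}, the platform's value is the expected sum of the launched effects, and payments are not deducted from it.

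\paragraph{Benchmarks.} Fix $\alpha\in(0,1)$ and let $c=z_{1-\alpha/2}>0$. The \emph{incumbent launch rule} launches when $Z_i>c$. Under it, a test is worth $s_iv(\lambda_i)$, where
\begin{equation}\label{eq:v}
v(\lambda)=\lambda\Phi(\lambda-c)=\E_\lambda[Z\ind{Z>c}]-\phi(\lambda-c).
\end{equation}
The term $\phi(\lambda-c)$ is the winner's curse. The benchmark of \cite{smz} is
\[
\OPT=\max_{\mathbf b}\sum_{i:b_i>0}s_i\,\E[v(\lambda_i)].
\]
The \emph{first best} $\FB$ is the maximum over launch rules as well, so $\FB\ge\OPT$ for every $\alpha$.

\paragraph{Mechanisms.} Before seeing data, the experimenter chooses $\mathbf b$ and a message. A mechanism maps these choices, the variances and the test statistics to launch decisions and a payment. It may randomize, and the payment must be integrable at every fixed vector of effects. Shrinkage uses the incumbent launch rule and pays $s_i[Z_i\ind{Z_i>c}-\phi(c)]$. Sample splitting tests on a fraction $1-\gamma$ of the data and pays the holdout estimate upon launch. Neither uses messages.

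A mechanism has \emph{guarantee $\rho$} on a class of beliefs if, in every instance from that class, a best response exists and every best response gives the platform at least $\rho\cdot\OPT$. It is \emph{perfectly aligned} if, for every allocation, an optimal message exists and every such message makes the expected payment equal to the platform's value.

\section{Theoretical Results}

\subsection{Exact Optimality Has Sharp Limits}
We begin with what no mechanism can do. Payments here may depend on the allocation and the variances in any way.

\begin{theorem}\label{thm:limits}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] On known effects, no mechanism with the incumbent launch rule and at most countably many messages has guarantee $1$.
\item[(b)] On two-point beliefs, sample splitting has no positive guarantee for any $\gamma\in(0,1)$. Neither does any mechanism with the incumbent launch rule and finitely many messages, including shrinkage.
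\item[(c)] On compactly supported beliefs, no mechanism has guarantee $1$, whatever its messages and launch rule.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:limits} gives the proof. Part (a) requires more than the absence of an unbiased estimator, because a payment only has to rank allocations correctly.

\subsection{The Forecast Mechanism}
One real number per test is enough to escape Theorem~\ref{thm:limits}(a).

\paragraph{Forecast Mechanism.} For each test, the experimenter files a forecast $f_i\in\R$ of $Z_i$. The platform applies the incumbent launch rule to all the data and pays
\begin{equation}\label{eq:forecast}
\sum_{i:b_i>0}s_i\left[Z_i\ind{Z_i>c}-\frac{1}{\sqrt{2\pi}}\,e^{(c-f_i)(Z_i-c)}\right].
\end{equation}

\begin{theorem}[Perfect Alignment at No Traffic Cost]\label{thm:main}
For every $\alpha\in(0,1)$, the forecast mechanism is perfectly aligned and has guarantee $1$ on known effects. The unique optimal forecast is $f_i=\lambda_i$, and the experimenter's optimal allocations are exactly those that attain $\OPT$. At the optimal forecast, the charge for test $i$ has second moment $s_i^2/(2\pi)$.
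\end{theorem}
See Appendix~\ref{app:main}. No mechanism with the incumbent launch rule can deliver more than $\OPT$, so the factor is optimal.

\paragraph{Hedged Contracts.} An uncertain experimenter is overcharged under every forecast. To limit the damage, fix $\varepsilon\in(0,1)$ and let the experimenter replace the forecast for any test by an integer $n\ge1$. That test then pays
\begin{equation}\label{eq:hedge}
s_i\Big(1-\varepsilon+\frac{\varepsilon}{n}\Big)\Big[Z_i\ind{Z_i>c}-\sqrt{1+n^2}\;\phi\big(n(Z_i-c)\big)\Big].
\end{equation}
A larger $n$ gives a less biased but noisier charge, in exchange for a smaller share.

\begin{theorem}[Arbitrary Beliefs]\label{thm:hedge}
For all $\alpha,\varepsilon\in(0,1)$, the forecast mechanism with hedged contracts has guarantee $1$ on known effects and guarantee $1-\varepsilon$ on all beliefs.
\end{theorem}
See Appendix~\ref{app:hedge}. By Theorem~\ref{thm:limits}(c), the $\varepsilon$ cannot be removed.

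\paragraph{Limited Liability.} The charge in \eqref{eq:forecast} is unbounded, whereas shrinkage never costs the experimenter more than $\phi(c)$ standard errors. We therefore ask how much liability is needed. A \emph{menu with liability $\ell$} is a set of functions $g\ge-\ell$. For each test the experimenter picks one and receives $s_ig(Z_i)$, and the incumbent launch rule applies. The menu is \emph{exact} if $\max_g\E_\lambda[g(Z)]=v(\lambda)$ for all $\lambda>0$, and $\E_\lambda[g(Z)]<0$ for every $g$ and all $\lambda<0$.

\begin{theorem}[Liability Threshold]\label{thm:liability}
Every exact menu has guarantee $1$ on known effects. An exact menu with liability $\ell>0$ exists if and only if
\begin{equation}\label{eq:liab}
\big(v(\lambda)+\ell\big)\big(v(\lambda)+\ell+v''(\lambda)\big)>v'(\lambda)^2\qquad\text{for all }\lambda>0.
\end{equation}
For every $\alpha$ this holds when $\ell$ is large enough. For $\alpha=0.05$ it holds at $\ell=\phi(c)$.
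\end{theorem}
See Appendix~\ref{app:liability}. At the standard level, the platform can thus keep the traffic, the launch rule and the fixed charge of shrinkage. Replacing only its nonnegative reward by a menu of nonnegative rewards raises the guarantee from $0.1772$ to $1$.

\subsection{The Bayesian Forecast Mechanism}\label{sec:gauss}
A platform that knew the beliefs would launch whenever the posterior mean is positive. For Gaussian beliefs, this stronger benchmark can also be reached exactly.

\paragraph{Bayesian Forecast Mechanism.} For each test, the experimenter chooses to launch unconditionally for a payment of $s_iZ_i$, chooses not to launch for no payment, or files a Gaussian density $q$ for $Z_i$ with variance greater than $1$. In the last case, let $t$ be the unique solution of $t+q'(t)/q(t)=0$, the point where the implied posterior mean vanishes. The platform launches if $Z_i>t$ and pays
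\[
s_i\left[Z_i\ind{Z_i>t}-\frac{q(t)}{q(Z_i)}\,k(Z_i-t)\right].
\]
Here, with $\Pi_a$ the uniform density on $[-a,a]$,
\[
k=4\Pi_h-5\Pi_{\sqrt2h}+2\Pi_{\sqrt3h},\qquad h=\tfrac13(1+|t|)^{-1/4}.
\]

\begin{theorem}[First Best]\label{thm:gauss}
On Gaussian beliefs with arbitrary private means and variances, the Bayesian forecast mechanism is perfectly aligned, and every best response gives the platform exactly $\FB$.
\end{theorem}
See Appendix~\ref{app:gauss}. A false report can lower the expected charge, but only by moving the launch threshold. The kernel is chosen so that the resulting launch errors always cost the experimenter more than the saving.

\subsection{The Borderline-Fine Mechanism}
Some platforms will not want to collect reports. They can still come arbitrarily close to the optimum.

\paragraph{Borderline-Fine Mechanism.} Fix $\ell>0$ and let $d>c$ solve $\ell[\Phi(d)-\Phi(c)]=\phi(d)$. Each test pays $s_ig_\ell(Z_i)$, where
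\[
g_\ell(z)=z\ind{z>d}-\ell\,\ind{c<z\le d}.
\]
Clear wins are paid at face value, and borderline wins are fined. Define
\[
\psi_\ell(z)=\min\left\{1,\frac{\ell\,[\Phi(z)-\Phi(c)]_+}{\phi(z)}\right\},\qquad
\rho_\ell=\frac{\E_0[\psi_\ell(Z)]}{\overline\Phi(c)}.
\]

\begin{theorem}[Alignment Without Reports]\label{thm:fine}
For all $\alpha\in(0,1)$ and $\ell>0$, we have $\rho_\ell\ge1-\phi(c)/(\ell\,\overline\Phi(c))$, and the following hold.
\begin{enumerate}
\item[(a)] With the incumbent launch rule, the payment $g_\ell$ has guarantee $\rho_\ell$ on known effects.
\item[(b)] If test $i$ is instead launched with probability $\psi_\ell(Z_i)$, the mechanism is perfectly aligned and has guarantee $\rho_\ell$ on all beliefs.
\item[(c)] No perfectly aligned mechanism that launches with some probability $\psi(Z_i)$ and pays $s_ig(Z_i)$ with $g\ge-\ell$ has a larger guarantee, even on two-point beliefs.
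\end{enumerate}
\end{theorem}
See Appendix~\ref{app:fine}. Together, part (a) and Theorem~\ref{thm:limits}(a) settle the class to which shrinkage belongs. With known effects, the incumbent launch rule and no messages, the supremum of the possible guarantees is $1$, and it is not attained.

\section{Conclusion}
Aligning an experimenter with the platform requires no holdout traffic. Table~\ref{tab} compares the guarantees. Like the results of \cite{smz}, ours assume risk neutrality, Gaussian noise with known variance, and an experimenter whose information is correct. The hedged contracts and the limited-liability rewards can be volatile, so risk-averse experimenters are a natural next case.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Mechanism & Known effects & Gaussian beliefs & All beliefs\\
\midrule
Sample splitting \cite{smz} & $1-\gamma$ (if $c\le2$) & -- & none positive\\
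Shrinkage \cite{smz} & $0.1772$ ($\alpha=0.05$) & -- & none positive\\
Forecast with hedges & $1$ & $1-\varepsilon$ & $1-\varepsilon$\\
Bayesian forecast & first best & first best & --\\
Fine with launch rule $\psi_\ell$ & $\rho_\ell$ & $\rho_\ell$ & $\rho_\ell$\\
\bottomrule
\end{tabular}
\caption{Guaranteed fraction of $\OPT$. A dash means that no claim is made.}\label{tab}
\end{table}

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
Call $G$ \emph{attainable} if $G(\lambda)=\E_\lambda[g(Z)]$ for some $g$ with $\E_\lambda|g(Z)|<\infty$ for all real $\lambda$. When a single test is run, the expected payment under any message is attainable: take $g(Z)$ to be the conditional mean of the payment given $Z$.

\begin{lemma}\label{lem:attain}
Every attainable $G$ extends to an entire function. As $|\operatorname{Im}\zeta|\to\infty$, uniformly for $|\operatorname{Re}\zeta|\le2$,
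\begin{equation}\label{eq:strip}
G(c+\zeta)=o(|\phi(\zeta)|),\qquad v(c+\zeta)=-\phi(\zeta)(1+o(1)).
\end{equation}
If $G(\lambda)=a_0+a_1v(\lambda)+a_2\lambda\phi(\lambda-c)$ on a set with a finite accumulation point, then $a_1=a_2=0$.
\end{lemma}
\begin{proof}
The formula
\[
G(c+\zeta)=\phi(\zeta)\int g(c+y)e^{-y^2/2}e^{\zeta y}\,dy
\]
defines an entire function. By dominated convergence, the functions $y\mapsto g(c+y)e^{-y^2/2+xy}$ with $|x|\le2$ form a compact subset of $L^1$. The Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$, which gives the first estimate. Applying it to $g(z)=z\ind{z>c}$ and using \eqref{eq:v} gives the second.

For the last claim, the identity extends to $\mathbb C$. Put $\lambda=c+iy$ and divide by $\phi(iy)$. This gives $-a_1+a_2(c+iy)\to0$ as $y\to\infty$, so $a_1=a_2=0$.
\end{proof}

Part (a) uses two classical facts about a nonconstant entire function \cite{nevanlinna,be}. An \emph{asymptotic value} is a finite limit of the function along a curve tending to infinity. First, a function of finite order has finitely many asymptotic values (Denjoy--Carleman--Ahlfors). Second, a local inverse can be continued analytically along any path that meets no critical or asymptotic value after its starting point.

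\begin{proof}[Proof of (a)]
The function $v$ is entire of order at most $2$, so the set $\Sigma$ of its nonzero critical and asymptotic values is countable. Take $N=2$, $B=1$ and $\sigma_1=1$, and choose $\sigma_2>0$ with $\Sigma\cap\sigma_2\Sigma=\emptyset$. Suppose that a mechanism as in (a) has guarantee $1$.

\emph{Step 1: two contracts are the same function of value.} We have $v(0)=0$, $v'>0$ on $[0,\infty)$, and $v(\lambda)\to\infty$. So $v$ has a real-analytic inverse $u$ on $[0,\infty)$, which is holomorphic near $0$. Testing intervention $j$ is worth $w>0$ exactly when $\lambda_j=u(w/\sigma_j)$. Let $U_j(w)$ be the supremum, over messages, of the expected payment for that test.

If $j$ is worth $w$ and the other intervention is worth $w'\in(0,w)$, then a best response exists and all best responses test $j$. Hence each supremum is attained, and
\[
U_1(w)>U_2(w'),\qquad U_2(w)>U_1(w')\qquad\text{for all }w>w'>0.
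\]
It follows that $U_1$ is strictly increasing and equals $U_2$ at each of its continuity points. There are countably many pairs of messages, so one pair attains both suprema at uncountably many such points. Let $G_1,G_2$ be its expected payments. By analyticity,
\[
F(w):=G_1(u(w))=G_2(u(w/\sigma_2))
\]
for all $w>0$, and hence in a complex neighborhood of $0$. The function $F$ is not constant, since it agrees with $U_1$ at more than one point.

\emph{Step 2: $F$ is entire.} Suppose its Taylor series at $0$ has finite radius $R$, and let $|w_*|=R$. Choose $j$ with $w_*\notin\sigma_j\Sigma$. Uncountably many circular arcs join $0$ to $w_*$ inside the disc, and they meet only at their endpoints. One of them therefore avoids $\sigma_j\Sigma$. The germ $u(w/\sigma_j)$ continues along this arc up to and including $w_*$. Composing with the entire function $G_j$ continues $F$ to a neighborhood of $w_*$. The circle of convergence then has no singular point, which is impossible. So $F$ is entire, and $G_1=F\circ v$ on $\mathbb C$.

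\emph{Step 3: $F$ is constant.} For large complex $w$, put $\zeta_0=i\big(2\operatorname{Log}(-\sqrt{2\pi}\,w)\big)^{1/2}$, using principal branches. Then $-\phi(\zeta_0)=w$. As $|w|\to\infty$, we have $\operatorname{Re}\zeta_0\to0$ and $\operatorname{Im}\zeta_0\to\infty$. By \eqref{eq:strip}, on the disc $|\zeta-\zeta_0|\le1$,
\[
v(c+\zeta)=w\exp\big\{(\zeta_0^2-\zeta^2)/2+\eta(\zeta)\big\},
\]
with $\eta$ holomorphic and uniformly $o(1)$. On the boundary of this disc, $|\zeta_0^2-\zeta^2|/2\ge|\zeta_0|-1/2$. By Rouch\'e's theorem the exponent vanishes at some $\zeta$ in the disc, and there $v(c+\zeta)=w$. Using \eqref{eq:strip} again,
\[
F(w)=G_1(c+\zeta)=o(|\phi(\zeta)|)=o(|w|).
\]
An entire function that is $o(|w|)$ is constant. This contradicts Step 1.
\end{proof}

\begin{proof}[Proof of (b)]
Take $N=1$ and $\sigma_1=\sqrt B$, so that a test using the whole budget is worth $v(\mu)$. For $x>0$, consider the belief with mass $\theta$ at $x$ and mass $1-\theta$ at $-1$. Its value $\E[v(\mu)]$ is affine and increasing in $\theta$, and vanishes at some $\theta_x\in(0,1)$.

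Under sample splitting, a test of any size is worth at most $\mu\Phi(\sqrt{1-\gamma}\,\mu-c)$. This is strictly below $v(\mu)$ for every $\mu\ne0$. For $\theta$ slightly above $\theta_x$, every test therefore has negative value, although $\OPT>0$.

Now let $B=1$, and suppose a mechanism with the incumbent launch rule and finitely many messages has a positive guarantee. Let $G_m$ be the expected payment for testing with message $m$, minus the best payment for not testing. For $\theta<\theta_x$ testing harms the platform, so $\E[G_m(\mu)]\le0$ for all $m$. For $\theta>\theta_x$ not testing cannot be a best response, so $\E[G_m(\mu)]>0$ for some $m$.

By finiteness, one $m$ works along a sequence $\theta\downarrow\theta_x$. The affine function $\theta\mapsto\E[G_m(\mu)]$ then vanishes at $\theta_x$ and has positive slope. It is thus a positive multiple of $\theta\mapsto\E[v(\mu)]$, which means
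\[
G_m(x)=a_mv(x),\qquad a_m=G_m(-1)/v(-1)>0.
\]
Some $m$ satisfies this for infinitely many $x\in[1,2]$, contradicting Lemma~\ref{lem:attain}.
\end{proof}

\begin{proof}[Proof of (c)]
Take $N=2$, $B=1$ and $\sigma_1=\sigma_2=1$. Put $\chi(\lambda)=\lambda\phi(\lambda-c)$, and let $\mathcal P$ be the set of beliefs $\pi$ that have a density on $[-1,1]$ and satisfy $\int\chi\,d\pi=0$. Launching with probability $\psi(Z)$ is worth
\[
\int\psi(z)\phi(z)\left(\int\lambda e^{\lambda z-\lambda^2/2}\,d\pi(\lambda)\right)dz.
\]
For $\pi\in\mathcal P$, the inner integral is strictly increasing in $z$ and vanishes at $c$. So the incumbent launch rule is optimal for every $\pi\in\mathcal P$, and its value $\int v\,d\pi$ is positive.

Let $\pi_0\in\mathcal P$ have density proportional to $1/\phi(\lambda-c)$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi_0)$. Suppose a mechanism has guarantee $1$. At beliefs $(\pi_0,\pi_0)$, a best response must run a test. Say it tests intervention $1$, with expected payment $G(\lambda_1)$.

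Let $\eta$ be bounded and orthogonal to $1$ and $\chi$, with $\langle\eta,v\rangle<0$. For small $\delta>0$, the belief $\pi=(1+\delta\eta)\pi_0$ lies in $\mathcal P$ and is worth less than $\pi_0$. At $(\pi,\pi_0)$, every best response therefore tests intervention $2$. Such a response pays the same as it would at $(\pi_0,\pi_0)$, hence at most $\int G\,d\pi_0$. The old response is no longer a best response, so $\int G\,d\pi<\int G\,d\pi_0$. That is, $\langle\eta,G\rangle<0$.

Let $\tilde v,\tilde G$ be the components of $v,G$ orthogonal to $1$ and $\chi$. Both are bounded, and $\tilde v\ne0$ by Lemma~\ref{lem:attain} applied to the zero function. On their span, $\langle\eta,\tilde v\rangle<0$ implies $\langle\eta,\tilde G\rangle<0$. This forces $\tilde G=a_1\tilde v$ with $a_1>0$. Hence $G=a_0+a_1v+a_2\chi$ on $[-1,1]$, contradicting Lemma~\ref{lem:attain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
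\begin{proof}
The Gaussian moment generating function gives
\[
\E_\lambda\left[\frac{e^{(c-f)(Z-c)}}{\sqrt{2\pi}}\right]
=\frac{e^{(c-f)(\lambda-c)+(c-f)^2/2}}{\sqrt{2\pi}}
=\phi(\lambda-c)\,e^{(\lambda-f)^2/2}.
\]
By \eqref{eq:v}, the expected payment for a test, in standard errors, is
\begin{equation}\label{eq:gap}
v(\lambda)-\phi(\lambda-c)\big(e^{(\lambda-f)^2/2}-1\big).
\end{equation}
This is uniquely maximized at $f=\lambda$, where it equals $v(\lambda)$. With optimal forecasts, any allocation thus earns $\sum_{i:b_i>0}s_iv(\lambda_i)$, which is its value to the platform. The two parties have the same optimal allocations. Finally, $\E_\lambda[e^{2(c-\lambda)(Z-c)}]=e^{-2(c-\lambda)^2+2(c-\lambda)^2}=1$, which gives the second moment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hedge}}\label{app:hedge}
\begin{proof}
Fix a test, measure payments in standard errors, and let $V=\E[v(\lambda)]$. By \eqref{eq:gap}, forecast $f$ earns $V-\Delta(f)$ with $\Delta(f)\in[0,\infty]$ and $\Delta(c)\le\phi(0)$. By Fatou's lemma, $\Delta$ is lower semicontinuous and tends to infinity as $|f|\to\infty$. So a best forecast exists.

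For hedged contract $n$, put $y=e^{-(\lambda-c)^2/2}$ and $\theta=1/(1+n^2)$. A Gaussian convolution gives
\[
\E_\lambda\big[\sqrt{1+n^2}\,\phi(n(Z-c))\big]=\phi(0)\,y^{1-\theta},
\]
while $\phi(\lambda-c)=\phi(0)y$. Since $y\le y^{1-\theta}\le(1-\theta)y+\theta$, contract \eqref{eq:hedge} earns
\[
(1-\varepsilon+\varepsilon/n)(V-\Delta_n),\qquad 0\le\Delta_n\le n^{-2}.
\]
If $V>0$, these earnings converge to $(1-\varepsilon)V$ and exceed that limit when $n>1/(\varepsilon V)$. A best $n$ therefore exists. The best message overall then earns between $(1-\varepsilon)V$ and $V$, and it earns exactly $V$ if the effect is known. If $V\le0$, every message earns at most $0$, and strictly less when $V<0$.

Dropping tests with $V\le0$ never hurts the experimenter, and there are finitely many allocations. So a best response exists. No best response includes a test with $V<0$, so its platform value is at least its expected payment. That payment is at least what the experimenter could earn from an allocation that attains $\OPT$ using only tests with $V>0$. This is at least $(1-\varepsilon)\OPT$ in general, and equals $\OPT$ on known effects.
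\end{proof}

\subsection{Proof of Theorem~\ref{thm:liability}}\label{app:liability}
\begin{proof}
Under an exact menu, a test with positive effect earns its value at the best contract. A test with negative effect earns less than $0$, and by continuity a null test earns at most $0$. The last paragraph of Appendix~\ref{app:hedge} then gives guarantee $1$.

For a contract $g\ge-\ell$ that is not almost everywhere equal to $-\ell$, define
\[
H_g(\lambda)=\log\big(\E_\lambda[g(Z)]+\ell\big)+\frac{\lambda^2}{2}
=\log\int(g(z)+\ell)\phi(z)e^{\lambda z}\,dz.
\]
Also put $\Psi(\lambda)=\log(v(\lambda)_++\ell)+\lambda^2/2$. Condition \eqref{eq:liab} says that $\Psi''>0$ on $(0,\infty)$.

\emph{Necessity.} Fix $f>0$ and let $g$ be a best contract at $\lambda=f$. Then $H_g\le\Psi$ near $f$, with equality at $f$, so $\Psi''(f)\ge H_g''(f)$. The right side is the variance of a distribution with a density, and is therefore positive.

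\emph{Sufficiency.} We have $\Psi''=1$ on $(-\infty,0)$, and $\Psi'$ jumps upward at $0$. So \eqref{eq:liab} makes $\Psi$ strictly convex on $\R$. Fix $f>0$. The function
\[
\lambda\longmapsto\frac{2\,[\Psi(\lambda)-\Psi(f)-\Psi'(f)(\lambda-f)]}{(\lambda-f)^2},
\]
extended by $\Psi''(f)$ at $f$, is continuous and positive, and tends to $1$ at $\pm\infty$. Choose $\theta>0$ strictly below its infimum. Let $\varphi_f$ be the density of $\mathcal N(\Psi'(f),\theta)$, and set
\[
g_f(z)=\big(v(f)+\ell\big)\frac{\varphi_f(z)}{\phi(z-f)}-\ell.
\]
Since $\phi(z)/\phi(z-f)=e^{f^2/2-fz}$,
\[
H_{g_f}(\lambda)=\Psi(f)+\Psi'(f)(\lambda-f)+\theta(\lambda-f)^2/2.
\]
This equals $\Psi$ at $f$ and is strictly smaller elsewhere. Hence $\E_f[g_f(Z)]=v(f)$, and $\E_\lambda[g_f(Z)]<v(\lambda)_+$ for $\lambda\ne f$. The menu $\{g_f:f>0\}$ is exact. Because $v'$ and $v''$ are bounded, \eqref{eq:liab} holds for all large $\ell$.

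\emph{The case $\alpha=0.05$ and $\ell=\phi(c)$.} Write $x=\lambda-c$, $P=\Phi(x)$, $r=\phi(x)/\Phi(x)$ and $\omega=1+r'=1-xr-r^2$. Sampford \cite{sampford} proved that $\nu=\phi/\overline\Phi$ satisfies $0<\nu'<1$ and $\nu''>0$ on $\R$. Thus $\omega(x)=1-\nu'(-x)$ is positive and increasing. From $v=\lambda P$, $v'=P(1+\lambda r)$ and $v''=Pr(2-\lambda x)$, the left side of \eqref{eq:liab} minus the right side equals
\[
\ell^2+\ell P\,[2(\lambda+r)-\lambda xr]-P^2(1-\lambda^2\omega).
\]
It therefore suffices to prove, for $\lambda>0$, that
\begin{equation}\label{eq:check}
\ell\,[2(\lambda+r)-\lambda xr]\ \ge\ P(1-\lambda^2\omega).
\end{equation}
We use the tabulated bounds $c>1.95$, $\phi(c)>0.0584$, $\Phi(-0.7)<0.25$, $\Phi(-0.3)<0.39$ and $1.2<r(-0.7)<1.3$. The last gives $\omega(-0.7)>0.22$.

If $x\ge0$, then $xr<1$ because $\omega>0$, so the left side of \eqref{eq:check} is positive. The right side is negative, since $\lambda^2\omega\ge c^2(1-2/\pi)>1$.

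If $x<0$, note that $\lambda+r$ has derivative $\omega>0$ in $\lambda$. So the left side is at least $2\ell\,r(-c)=80\phi(c)^2>0.27$. The right side is at most
\[
\begin{cases}
0.25, & x\le-0.7,\\
0.39\,(1-1.25^2\cdot0.22)<0.26, & -0.7\le x\le-0.3,\\
0.5\,(1-1.65^2\cdot0.22)<0.21, & -0.3\le x<0.
\end{cases}
\]
This proves \eqref{eq:check}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
\begin{proof}
Fix a test and measure everything in standard errors. Under the experimenter's belief, $Z$ has a Gaussian density $p$ with variance $1/\kappa$ for some $\kappa\in(0,1]$. The posterior mean of $\lambda$ is $m(z)=z+p'(z)/p(z)$ (Tweedie's formula), which is affine with slope $1-\kappa\in[0,1)$. The best launch rule is worth $W=\int m_+p$. Launching above $t$ is worth
\[
V(t)=\int_t^\infty m(z)p(z)\,dz=\E[Z\ind{Z>t}]-p(t).
\]
Consider a report $q$ with threshold $t$. Both densities are Gaussian with variance at least $1$, and $q'(t)/q(t)=-t$. Therefore
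\[
\frac{p(t+y)}{q(t+y)}=\frac{p(t)}{q(t)}\,e^{Ay+Dy^2},\qquad A=m(t),\quad |D|\le\tfrac12.
\]
The report earns
\begin{equation}\label{eq:earn}
V(t)-p(t)(I-1),\qquad I=\int k(y)e^{Ay+Dy^2}\,dy.
\end{equation}

\emph{Step 1: the cost of a wrong threshold.} We claim that
\begin{equation}\label{eq:cost}
W-V(t)\ \ge\ p(t)\,\frac{\min(A^2,1)}{8(1+|t|)}.
\end{equation}
We may assume $A\ne0$. Put $\delta=\min(|A|,1/|A|)/(2(1+|t|))$. Then $\delta\le|A|/2$, $\delta\le1/2$ and $(|A|+|t|)\delta\le1/2$. For $|y|\le\delta$, the posterior mean $m(t+y)$ has the sign of $A$ and absolute value at least $|A|/2$. Also,
\[
p(t+y)=p(t)\,e^{(A-t)y-\kappa y^2/2}\ge p(t)\,e^{-5/8}\ge p(t)/2.
\]
The threshold $t$ makes the wrong decision throughout one of the intervals $(t-\delta,t)$ and $(t,t+\delta)$. The loss is at least $\delta|A|p(t)/4$, which is \eqref{eq:cost}.

\emph{Step 2: the possible saving on the charge.} The kernel is even, with moments
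\[
M_j=\int y^{2j}k(y)\,dy=\frac{h^{2j}n_j}{2j+1},\qquad n_j=4-5\cdot2^j+2\cdot3^j.
\]
Thus $M_0=1$, $M_1=0$ and $M_2=2h^4/5$. For $j\ge2$ we have $n_j>0$ and
\[
9n_j-n_{j+1}=32-35\cdot2^j+12\cdot3^j\ge0.
\]
Both are checked directly at $j=2$, and follow from $(3/2)^j>3$ for $j\ge3$. Since $h\le1/3$, we get $M_2\ge M_3\ge\dots>0$.

The kernel is bounded and compactly supported, so we may expand
\[
I=\sum_{j\ge0}\frac{A^{2j}}{(2j)!}J_j,\qquad J_j=\sum_{i\ge0}\frac{D^i}{i!}M_{i+j}.
\]
We claim that $J_0\ge1$, $J_1\ge-M_2/2$, and $J_j\ge M_j/2$ for $j\ge2$. For $D\ge0$, all terms are nonnegative and the claims are immediate. For $-1/2\le D<0$, the terms with $i+j\ge2$ alternate in sign and decrease in absolute value. This gives $J_0\ge1$, $J_1\ge DM_2$ and $J_j\ge M_j+DM_{j+1}$, as required. Consequently
\begin{equation}\label{eq:save}
I-1\ \ge\ M_2\Big(\frac{A^4}{48}-\frac{A^2}{4}\Big)\ \ge\ -\frac34M_2\min(A^2,1)=-\frac{\min(A^2,1)}{270(1+|t|)}.
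\end{equation}

\emph{Step 3: best responses.} By \eqref{eq:earn}, \eqref{eq:cost} and \eqref{eq:save}, every report earns at most $W$, and strictly less if $A\ne0$. If $A=0$, then $V(t)=W$ because $m$ is nondecreasing. Each of the two unconditional options earns exactly its value to the platform, which is at most $W$.

The bound $W$ is attained. If $\kappa<1$, the report $q=p$ gives $A=D=0$ and $I=1$. If $\kappa=1$, then $m$ is constant and one of the unconditional options is worth $W$. Hence every optimal message earns $W$ and induces a launch rule worth $W$.

By independence, other tests carry no information about this effect. So for every allocation, both the experimenter's best payment and the resulting platform value equal the largest value that any launch rule achieves with that allocation. Maximizing over allocations gives $\FB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fine}}\label{app:fine}
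\begin{proof}
The ratio $[\Phi(z)-\Phi(c)]/\phi(z)$ increases from $0$ to $\infty$ on $[c,\infty)$. So $d$ is well defined, and $\psi_\ell$ is continuous and nondecreasing, equal to $0$ up to $c$ and to $1$ from $d$ on. In particular,
\[
\rho_\ell\ge\frac{\overline\Phi(d)}{\overline\Phi(c)}=1-\frac{\phi(d)}{\ell\,\overline\Phi(c)}\ge1-\frac{\phi(c)}{\ell\,\overline\Phi(c)}.
\]
Away from $c$ and $d$ we have $g_\ell\phi=-(\psi_\ell\phi)'$. Integrating by parts against $e^{\lambda z-\lambda^2/2}$ gives
\[
\E_\lambda[g_\ell(Z)]=\lambda\,\E_\lambda[\psi_\ell(Z)]=\beta(\lambda)v(\lambda),\qquad
\beta(\lambda)=\E_\lambda[\psi_\ell(Z)\mid Z>c].
\]
Here $0<\beta\le1$ and $\beta(0)=\rho_\ell$. Moreover, $\beta'(\lambda)=\operatorname{Cov}_\lambda(\psi_\ell(Z),Z\mid Z>c)\ge0$. Since $v(\lambda)$ has the sign of $\lambda$,
\begin{equation}\label{eq:pointwise}
\beta(\lambda)v(\lambda)\ge\rho_\ell\,v(\lambda)\qquad\text{for all }\lambda\in\R.
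\end{equation}
Under any beliefs, a best response therefore earns at least $\rho_\ell\,\OPT$.

(a) We compare payment and value as in \cite[Theorem 5]{smz}. Tests with negative effect earn less than $0$, so no best response runs them. For all other tests, $\beta\le1$ shows that the value is at least the expected payment.

(b) Under the launch rule $\psi_\ell$, a test is worth $s_i\lambda_i\E_{\lambda_i}[\psi_\ell(Z)]$. This equals its expected payment at every effect, so the claim follows from \eqref{eq:pointwise}.

(c) Let $(\psi,g)$ be perfectly aligned with guarantee $\rho>0$, so that $\E_\lambda[g(Z)]=\lambda\E_\lambda[\psi(Z)]$ for all $\lambda$. Take $N=B=\sigma_1=1$, and now put $\beta(\lambda)=\E_\lambda[\psi(Z)]/\Phi(\lambda-c)$. A test is worth $\beta(\lambda)v(\lambda)$. Point masses at $\lambda\downarrow0$ give $\rho\le\beta(0)$.

Next fix $\lambda<0$ and consider beliefs on $\{\lambda,1\}$. Whenever $\E[v]>0$, the guarantee requires $\E[\beta v]>0$. Letting $\E[v]\downarrow0$ gives $\beta(\lambda)\le\beta(1)$. For every $z<c$, however, $\phi(z-\lambda)/\Phi(\lambda-c)\to\infty$ as $\lambda\to-\infty$. By Fatou's lemma, $\psi=0$ almost everywhere below $c$.

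Let $K(z)=-\int_{-\infty}^zg\phi$. Since $\E_0[g(Z)]=0$ and $|g|\phi$ has all exponential moments, $K$ decays faster than any exponential in both directions. Integration by parts and alignment give
\[
\lambda\int K(z)e^{\lambda z}\,dz=\int g(z)\phi(z)e^{\lambda z}\,dz=\lambda\int\psi(z)\phi(z)e^{\lambda z}\,dz.
\]
By uniqueness of Laplace transforms, $K=\psi\phi$ almost everywhere. As $K$ is continuous, $K(c)=0$. The bound $g\ge-\ell$ then gives $K(z)\le\ell[\Phi(z)-\Phi(c)]$ for $z>c$. Hence $\psi\le\psi_\ell$ almost everywhere, and $\rho\le\beta(0)\le\rho_\ell$.
\end{proof}

\end{document}
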